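\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OPT}{\mathrm{OPT}}
\numberwithin{equation}{section}

\begin{document}
\title{Choosing the Basis of an Identity Plus Low-Rank Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To keep a learned metric or kernel small, Jain, Kulis, Davis and Dhillon let it differ from the Euclidean one only on a $k$-dimensional subspace, which they pick heuristically. We ask how much larger an efficiently computable subspace has to be in order to compete with the best one. We show that an additive increase suffices, and that it does not depend on $k$, the dimension or the data. Given $m$ distance constraints and a convex spectral loss, we compute a metric with a basis of size
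$k+O(\min\{\sqrt m,\ \eps^{-2}\log(2+\eps^4m)\})$
that meets every constraint within a factor $1\pm\eps$ and whose loss is at most that of the best basis of size $k$. Earlier rank bounds for such problems add order $\sqrt m$, which is vacuous when all pairs of points are constrained. Our additive term is optimal for the underlying convex relaxation. The method kernelizes, and a randomized version extends to new points. We also determine, up to constant factors, the basis size required by problems whose LogDet optimum is $D$. In the main regime it grows like $D/\eps$, whereas truncating the spectrum requires $D/\eps^2$.
\end{abstract}

\section{Introduction}

Metric learning adapts a distance function to examples of similar and dissimilar pairs. In the Mahalanobis model one learns a positive semidefinite matrix $W$ and measures squared distance by $(x-y)^TW(x-y)$. A loss such as the LogDet divergence keeps $W$ close to the identity \cite{itml}. Jain, Kulis, Davis and Dhillon \cite{jkdd} showed that this can be done in the feature space of a kernel, for a large class of losses.

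A general $W$ has quadratically many parameters. For this reason \cite{dd,jkdd} consider \emph{identity plus low-rank} metrics $W=I+ULU^T$, where $U$ has $k$ orthonormal columns. Once $U$ is fixed, the problem is small and convex. The basis $U$ itself comes from singular vectors, clustering or random sampling, and \cite[Section 3.6]{jkdd} leaves a better choice to future work. The choice matters: we will see that natural rules can need one vector per data point when a single vector is enough.

In this paper, we ask how many additional vectors make up for not knowing the best basis. Suppose there are $m$ constraints, each of which may be violated by a factor $1\pm\eps$. We show that $O(\rho(m,\eps))$ additional vectors suffice, where
\begin{equation}\label{eq:rho}
\rho(m,\eps)=\min\bigl\{\sqrt m,\ \eps^{-2}\log(2+\eps^4m)\bigr\}.
\end{equation}
Nothing is lost in the objective, and no assumption is made on the data. For $n$ points the number of additional vectors is $O(\eps^{-2}\log n)$, however many pairs are constrained.

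The bound resembles the Johnson--Lindenstrauss lemma, but a random projection does not give it. Write $W=I+P-Q$, where $P\succeq0$ stretches distances and $0\preceq Q\preceq I$ shrinks them. Sketching $P$ and $Q$ inflates their eigenvalues. This raises the loss and can make $W$ indefinite. Moreover, when a similar pair has been pulled very close together, a small relative error in $Q$ is a large relative error in $I-Q$. Our main tool is a form of dimension reduction that keeps the spectrum of a matrix $N$ in $[0,1]$, preserves its trace, and has small relative error for $N$ and $I-N$ at once.

Later in the paper, we prove that \eqref{eq:rho} is the exact order of the gap of our relaxation, and we examine two losses. The hinge loss $\tr(I-W)_+$ estimates the smallest possible basis size up to an additive $O(\rho)$ and the tolerance $\eps$. Thus only shrinking is expensive in rank. For the LogDet divergence, we find the worst-case basis size as a function of the divergence, the number of constraints and the tolerance.

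\section{Related Work}

The identity plus low-rank model is due to Davis and Dhillon \cite{dd}, and its kernel form to \cite{jkdd}. Recently, Hu \cite{hu} bounded the objective gap of a given low-rank positive semidefinite update under a LogDet penalty. We know of no earlier approximation guarantee for the choice of basis beyond what general rank bounds imply.

Such bounds begin with Barvinok \cite{barv95} and Pataki \cite{pataki}, who showed that a feasible semidefinite program with $m$ constraints has a solution of rank $O(\sqrt m)$. Tantipongpipat et al.\ \cite{fair} allow an upper bound on the eigenvalues and obtain rank $k+O(\sqrt m)$. The closest work to ours is that of Li and Xie \cite{lixie}, who prove rank $k+O(\sqrt m)$ for relaxations of general low-rank spectral problems, including LogDet kernel learning. These results keep arbitrary linear constraints exactly. We use the positivity of distance constraints and a tolerance $\eps$ to reduce the dependence on $m$ to a logarithm.

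Logarithmic bounds are known when there is no upper bound on the eigenvalues and no spectral objective. They follow from the Johnson--Lindenstrauss lemma \cite{jl}; see \cite{barv02,syz}, and see \cite[Section 1.4]{fair} for this limitation. V.~Jain \cite{vjain} recently proved that $n$ points embed linearly in dimension $O(\min\{n,\eps^{-2}\log(2+\eps^2n)\})$, matching the lower bounds of \cite{ln17,ak}. This is \eqref{eq:rho} for $m=\binom n2$. Lemma~\ref{lem:two} below is a two-sided extension of that theorem, and we claim no novelty for its one-sided case.

Several of our ingredients are borrowed. Relaxation by majorization is from \cite{ktr,lixie}, and the splitting of the spectrum in Lemma~\ref{lem:major} is the one behind the $k$-support norm \cite{afs}. Repeated partial colouring comes from discrepancy theory \cite{spencer}, and was applied multiplicatively in \cite{rr}. Lemma~\ref{lem:walk} adapts the walk of Lovett and Meka \cite{lm}, with a potential in the style of \cite{lrr,pv}, from coordinates to eigenvalues. Lemma~\ref{lem:gadget} is a variant of the argument of Larsen and Nelson \cite{ln16}.

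\section{Basis Selection via Convex Relaxation}\label{sec:main}

In this section, we formulate basis selection, relax it, and round the relaxation. We then treat kernels and new points. Throughout, $0<\eps\le1$, logarithms are natural, $\ip AB=\tr(A^TB)$, $\|H\|$ is the operator norm, and $M_+$ is the positive part of a symmetric matrix $M$. All implied constants are absolute. Running times count real arithmetic operations, elementary functions and eigenvalue decompositions.

\subsection{Identity Plus Low-Rank Metrics}

We are given matrices $A_1,\dots,A_m\succeq0$ and thresholds $b_i>0$, with the indices divided into similarity constraints $\mathcal S$ and dissimilarity constraints $\mathcal D$. A matrix $W\succeq0$ is \emph{feasible} if
\begin{equation}\label{eq:cons}
\ip{A_i}W\le b_i\quad(i\in\mathcal S),\qquad \ip{A_i}W\ge b_i\quad(i\in\mathcal D).
\end{equation}
It is \emph{$\eps$-feasible} if these hold with $(1+\eps)b_i$ and $(1-\eps)b_i$ respectively. A \emph{distance constraint} has $A_i=a_ia_i^T$, where $a_i$ is a difference of two data points. Any vectors $a_i$ and thresholds $b_i$ can be put in the format of \cite{jkdd}, which has common thresholds $u$ and $\ell$, by taking the origin and suitable multiples of the $a_i$ as the data.

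Let $f:[0,\infty)\to[0,\infty]$ be convex, continuous and finite on $(0,\infty)$, with $f(1)=0$. The LogDet divergence from $I$ is $\tr f(W)$ for $f(x)=x-1-\log x$. Optimizing over both the basis and the metric gives
\begin{equation}\label{eq:opt}
\OPT_k=\inf\{\tr f(W):\ W\text{ feasible},\ \rank(W-I)\le k\}.
\end{equation}
As in the reduced problem solved in \cite[Section 3.6]{jkdd}, we require only $I+L\succeq0$, so that distances may shrink. The variant with $L\succeq0$ is the case $k_-=0$ of what follows.

Two examples show the difficulty. First, take the points $0$ and $c_ie_i$ for $1\le i\le n$, with distinct $c_i\in(0,1]$, and require squared distance at least $4$ from the origin. The singular vectors of the data, the data points, and the eigenvectors of the unrestricted LogDet optimum $\mathrm{diag}(4/c_i^2)$ all lie on coordinate axes. A basis that omits an axis leaves one squared distance at most $1$. Yet $I+vv^T$ is feasible for $v_i=2/c_i$.

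Second, for an integer vector $c$, impose $e_i^TWe_i=2$ for all $i$ and $c^TWc=|c|^2$. A feasible $W$ with $k=1$ is $I+\chi\chi^T$ for a sign vector $\chi$ orthogonal to $c$. So \eqref{eq:opt} is NP-hard, by the reduction from Partition that is standard in distance geometry \cite{saxe}.

\subsection{Relaxing and Rounding the Problem}

Let $N\succeq0$ have eigenvalues $\nu_1\ge\nu_2\ge\cdots$, and let $p_1\ge\dots\ge p_k\ge0$. Pad both sequences with zeros. We write $N\prec p$ if $\sum_{i\le j}\nu_i\le\sum_{i\le j}p_i$ for every $j$. This condition is jointly convex in $(N,p)$, and for $k=0$ it means $N=0$. For each splitting $k=k_++k_-$, consider the convex program
\begin{equation}\label{eq:relax}
\begin{split}
\min_{P,Q,p,q}\quad&\sum_{j=1}^{k_+}f(1+p_j)+\sum_{j=1}^{k_-}f(1-q_j)\\
\text{s.t.}\quad&p_1\ge\dots\ge p_{k_+}\ge0,\qquad 1\ge q_1\ge\dots\ge q_{k_-}\ge0,\\
&P\succeq0,\quad Q\succeq0,\quad P\prec p,\quad Q\prec q,\\
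&I+P-Q\text{ satisfies \eqref{eq:cons}}.
\end{split}
\end{equation}
The matrices $P$ and $Q$ may have full rank. Our main theorem says that they can be rounded.

\begin{theorem}\label{thm:main}
The smallest value of the $k+1$ programs \eqref{eq:relax} is at most $\OPT_k$. Given a feasible point of one of them with finite value $v$, put $W=I+P-Q$. One can compute, deterministically and in polynomial time, a matrix $W'\succeq0$ such that
\begin{gather*}
\rank(W'-I)\le k+O(\rho(m,\eps)),\qquad \tr f(W')\le v,\\
|\ip{A_i}{W'-W}|\le\eps\ip{A_i}W\quad(1\le i\le m).
\end{gather*}
In particular, $W'$ is $\eps$-feasible.
\end{theorem}

The proof uses four lemmas. The first finds a direction that has many extreme eigenvalues and is nearly orthogonal to all the constraints. Write $\log_+x=\max\{0,\log x\}$.

\begin{lemma}\label{lem:walk}
Let $h\ge6$, and let $B_0,\dots,B_m$ be symmetric $h\times h$ matrices with $\|B_i\|_F\le1$ for $i\ge1$. In polynomial time one can find a symmetric $H$ with $\|H\|\le1$, $\dim\ker(I+H)\ge h/4$, $\ip{B_0}H=0$, and
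\[
|\ip{B_i}H|\le\sqrt{128\log_+(64m/h^2)/h}\qquad(1\le i\le m).
\]
\end{lemma}

\begin{proof}
Suppose first that $m>h^2/32$. Let $\delta>0$ be the stated bound, and put $\lambda=h\delta/64$ and $\beta=h^2/(32\lambda^2)$. On the compact convex set
\[
\mathcal K=\{H:\ \|H\|\le1,\ \ip{B_0}H=0,\ |\ip{B_i}H|\le\delta\text{ for }i\ge1\}
\]
define
\[
\Phi(H)=\|H\|_F^2-\beta\log\Bigl(\frac1m\sum_{i=1}^m\cosh(\lambda\ip{B_i}H)\Bigr).
\]
Then $\Phi(0)=0$ and $\Phi\le h$. We start at $H=0$ and never decrease $\Phi$, so the sum of hyperbolic cosines is always at most $me^{h/\beta}$. Call $i\ge1$ \emph{tight} if $|\ip{B_i}H|=\delta$. The number of tight indices is at most
\[
2me^{h/\beta-\lambda\delta}=2me^{-h\delta^2/128}=h^2/32.
\]

Let $F$ be the span of the eigenvectors of $H$ with eigenvalue in $(-1,1)$, and suppose $\dim F>h/2$. Consider the symmetric matrices with range in $F$ that are orthogonal to $B_0$ and to all tight $B_i$. They form a space of dimension at least $h^2/8-1-h^2/32\ge h^2/16$. Let $\pi$ be the probability vector with $\pi_i$ proportional to $\cosh(\lambda\ip{B_i}H)$. By Bessel's inequality, any orthonormal basis of this space contains a $Z$ with
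\[
\sum_i\pi_i\ip{B_i}Z^2\le16/h^2.
\]
Choose the sign of $Z$ so that $\psi(x)=\Phi(H+xZ)$ has $\psi'(0)\ge0$. For $0\le x\le1/(3\lambda)$, the corresponding weights at $H+xZ$ satisfy $\pi_i(x)\le e^{2\lambda x}\pi_i\le2\pi_i$. Hence
\[
\psi''(x)\ge2-\beta\lambda^2\sum_i\pi_i(x)\ip{B_i}Z^2\ge1.
\]
Move to $H+xZ$ for the largest $x\le1/(3\lambda)$ that stays in $\mathcal K$. Tight indices stay tight, and eigenvectors with eigenvalue $\pm1$ are unaffected. Either $\Phi$ grows by at least $1/(18\lambda^2)$, or a new index becomes tight, or $\dim F$ drops. After at most $18\lambda^2h+m+h$ moves we have $\dim F\le h/2$, and one of $H$ and $-H$ is as required.

If $m\le h^2/32$, use $\delta=0$ in $\mathcal K$. All indices are tight and the same dimension count holds. Moving as far as possible along any admissible $Z\ne0$ reduces $\dim F$, so at most $h$ moves are needed.
\end{proof}

For $0\preceq N\preceq I$, call an eigenvalue \emph{fractional} if it lies in $(0,1)$, and let $t(N)$ be the number of these. The next lemma turns a direction $H$ into a step that lowers $t(N)$.

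\begin{lemma}\label{lem:step}
Let the columns of $V$ be orthonormal eigenvectors of $N$ whose eigenvalues $\nu_j$ lie either all in $(0,\frac12]$ or all in $(\frac12,1)$. Put $\sigma=1$ in the first case and $\sigma=-1$ in the second. Let $S=\mathrm{diag}(\min\{\nu_j,1-\nu_j\})$ and $Y=VS^{1/2}$. Then $YY^T\preceq N$ and $YY^T\preceq I-N$. For every symmetric $H$ with $\|H\|\le1$, the matrix $N_H=N+\sigma YHY^T$ satisfies
\[
0\preceq N_H\preceq I,\qquad t(N_H)\le t(N)-\dim\ker(I+H).
\]
\end{lemma}

\begin{proof}
The bounds on $YY^T$ can be read off in an eigenbasis of $N$. The range of $V$ is invariant under $N_H$, and $N_H=N$ on its orthogonal complement. In the basis $V$, the matrix $S^{1/2}(I+H)S^{1/2}$ represents $N_H$ if $\sigma=1$ and $I-N_H$ if $\sigma=-1$. It lies between $0$ and $2S\preceq I$, and it has the same nullity as $I+H$.
\end{proof}

Repeating this step gives the two-sided dimension reduction described in the introduction.

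\begin{lemma}\label{lem:two}
Let $0\preceq N\preceq I$ and $r=2^{18}\rho(m,\eps)$. In polynomial time one can find $0\preceq N'\preceq I$ with $\tr N'=\tr N$, $t(N')\le r$, and
\[
|\ip{A_i}{N'-N}|\le\eps\min\{\ip{A_i}N,\ \ip{A_i}{I-N}\}\qquad(1\le i\le m).
\]
In particular, $\rank N'\le\tr N+r$.
\end{lemma}

\begin{proof}
While the current matrix $N$ has $t>r$ fractional eigenvalues, let $V$ contain the eigenvectors for whichever of $(0,\frac12]$ and $(\frac12,1)$ holds more of them. It has $h\ge t/2\ge6$ columns. Apply Lemma~\ref{lem:walk} to $B_0=Y^TY$ and $B_i=Y^TA_iY/\tr(Y^TA_iY)$, with $B_i=0$ if the denominator vanishes. Here $\|B_i\|_F\le1$ because $A_i\succeq0$. Replace $N$ by $N_H$.

The trace is unchanged, and by Lemma~\ref{lem:step} the number $t$ falls to at most $7t/8$. The value $\ip{A_i}N$ changes by at most $\delta_t\ip{A_i}{YY^T}$, where
\[
\delta_t=16\sqrt{\log_+(256m/t^2)/t}.
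\]
By the bounds on $YY^T$, both $\ip{A_i}N$ and $\ip{A_i}{I-N}$ are multiplied by factors in $[1-\delta_t,1+\delta_t]$.

Read backwards, the values of $t$ at which steps are taken exceed $r,\frac87r,(\frac87)^2r,\dots$. Since $\sum_{j\ge0}(7/8)^{j/2}<16$,
\[
\sum\delta_t\le256\sqrt{\log_+(256m/r^2)/r}.
\]
If $\rho=\sqrt m$, the right side is zero. Otherwise $r\ge16\eps^{-2}$, so $256m/r^2\le\eps^4m$, and the right side is at most $\eps/2$. In both cases the products of the factors lie in $[1-\eps/2,e^{\eps/2}]\subset[1-\eps,1+\eps]$. Finally, at most $\tr N$ eigenvalues of $N'$ equal $1$, which gives the rank bound.
\end{proof}

The last lemma applies this rounding at the scale that preserves majorization.

\begin{lemma}\label{lem:major}
Let $N\succeq0$ and $N\prec p$, where $p$ has $k\ge1$ entries, and let $r$ be as in Lemma~\ref{lem:two}. In polynomial time one can find $N'\succeq0$ with $N'\prec p$, $\tr N'=\tr N$, $\rank N'\le k+r$, and
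\[
|\ip{A_i}{N'-N}|\le\eps\min\{\ip{A_i}N,\ \ip{A_i}{p_1I-N}\}\qquad(1\le i\le m).
\]
\end{lemma}

\begin{proof}
For $0\le l<k$ put $s_l=\sum_{j>l}\nu_j/(k-l)$. Take the least $l$ with $\nu_{l+1}\le s_l$, noting that $l=k-1$ qualifies, and put $s=s_l$. If $l>0$, then $\nu_l>s_{l-1}$, which rearranges to $\nu_l>s$. Consequently $ks\le\tr N\le kp_1$, so $s\le p_1$. If $s=0$, take $N'=N$.

Otherwise write $N=N_1\oplus sM$, where $N_1$ carries the $l$ largest eigenvalues and $M$ acts on the span $F$ of the other eigenvectors. Then $0\preceq M\preceq I_F$ and $\tr M=k-l$. Apply Lemma~\ref{lem:two} within $F$, to $M$ and the compressions of the $A_i$, and set $N'=N_1\oplus sM'$. The trace is preserved and $\rank N'\le l+(k-l)+r$. The error bound follows from $0\oplus sM\preceq N$ and $0\oplus s(I_F-M)\preceq p_1I-N$.

It remains to bound the sum of the $j$ largest eigenvalues of $N'$. For $j\le l$ it is the same as for $N$. For $j\ge k$ it is at most $\tr N\le\sum_ip_i$. For $l\le j\le k$ it is at most $\tr N_1+(j-l)s$. This last expression is affine in $j$, and it is at most $\sum_{i\le j}p_i$ at $j=l$ and at $j=k$. Since $\sum_{i\le j}p_i$ is concave in $j$, the inequality holds in between.
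\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $W$ be feasible with $\rank(W-I)\le k$. Take $P=(W-I)_+$ and $Q=(I-W)_+$, and let $p$ and $q$ list their nonzero eigenvalues, padded with zeros to total length $k$. This point is feasible for \eqref{eq:relax} and has value $\tr f(W)$, which proves the first claim.

Now take any feasible point of \eqref{eq:relax}. Apply Lemma~\ref{lem:major} to $(P,p)$ and to $(Q,q)$, leaving a zero matrix as it is, and put $W'=I+P'-Q'$. Then $\rank(W'-I)\le k+2r$. Since $Q'\prec q$, we have $Q'\preceq I$, so $W'\succeq0$. Also, using $q_1\le1$,
\[
|\ip{A_i}{W'-W}|\le\eps\ip{A_i}P+\eps\ip{A_i}{I-Q}=\eps\ip{A_i}W.
\]

For the loss, note that $x\mapsto f(1+x)$ and $x\mapsto f(1-x)$ are convex and nondecreasing for $x\ge0$, and vanish at $0$. From $-Q'\preceq W'-I\preceq P'$, the ordered eigenvalues of $(W'-I)_+$ are at most those of $P'$, and the ordered eigenvalues of $(I-W')_+$ are at most those of $Q'$. Therefore
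\[
\tr f(W')\le\tr f(I+P')+\tr f(I-Q')\le\sum_jf(1+p_j)+\sum_jf(1-q_j)=v.
\]
The second step is the Tomi\'c--Weyl inequality \cite{moa}: if the partial sums of a nonincreasing sequence $x$ are at most those of a nonincreasing sequence $y$, then $\sum\varphi(x_j)\le\sum\varphi(y_j)$ for every continuous, convex, nondecreasing $\varphi$.
\end{proof}

The rounding does not depend on $f$. Slack variables, as in \cite{jkdd}, can be included by making the $b_i$ variables of \eqref{eq:relax} with a convex penalty, since the rounding leaves them alone. Lemma~\ref{lem:major} also covers losses that are not sums over eigenvalues. If $\tr N=\sum_jp_j$, then $p$ majorizes the spectrum of $N'$ in the usual sense, so every convex symmetric function of that spectrum is at most its value at $p$. This is the setting of \cite[Proposition 1]{lixie}.

\subsection{Computing the Basis in Kernel Space}

The dimension of the feature space can be removed from the computation by the following observation.

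\begin{lemma}\label{lem:span}
Let $W\succeq0$, and let $\Pi$ be the orthogonal projection onto a subspace containing the range of every $A_i$. Then $\widetilde W=I+\Pi(W-I)\Pi$ is positive semidefinite and has the same values $\ip{A_i}{\cdot}$ as $W$. Moreover, $\rank(\widetilde W-I)\le\rank(W-I)$ and $\tr f(\widetilde W)\le\tr f(W)$.
\end{lemma}

\begin{proof}
We have $\widetilde W=\Pi W\Pi+(I-\Pi)$, so only the last claim needs an argument. Let $u_j$ be an orthonormal eigenbasis of $\widetilde W$ on the range of $\Pi$. By Jensen's inequality and $f\ge0$,
\[
\tr f(\widetilde W)=\sum_jf(u_j^TWu_j)\le\sum_ju_j^Tf(W)u_j\le\tr f(W).\qedhere
\]
\end{proof}

Let $X=[\phi(x_1),\dots,\phi(x_n)]$ hold the feature vectors for an input kernel $\kappa_0$, let $K_0=X^TX$, and let $A_i=XC_iX^T$ with $C_i\succeq0$. By Lemma~\ref{lem:span}, restricting to the range of $X$ does not change $\OPT_k$. This gives the following algorithm.

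\begin{enumerate}
\item Write $K_0=E\Lambda E^T$, keeping only the nonzero eigenvalues. Use the columns of $\Lambda^{1/2}E^T$ as the data.
\item Solve the $k+1$ programs \eqref{eq:relax}, whose matrices have order at most $n$, and keep the best solution.
\item Round it by Theorem~\ref{thm:main}, and write $P'-Q'=ZLZ^T$, again keeping only the nonzero eigenvalues.
\item Return $J=E\Lambda^{-1/2}Z$ and $L$.
\end{enumerate}

The basis $U=XJ$ is orthonormal and has the form required in \cite{jkdd}. With $\mathbf k_z=(\kappa_0(z,x_i))_{i\le n}$, the learned kernel is
$\kappa(y,z)=\kappa_0(y,z)+\mathbf k_y^TJLJ^T\mathbf k_z$.

\subsection{Distances Between New Points}

The rounding above is tailored to the given constraints. A randomized version ignores them, and so it also protects pairs that were not seen in training.

\begin{theorem}\label{thm:random}
Let $W$ and $v$ be as in Theorem~\ref{thm:main}, and let $r\ge2$. In polynomial time one can sample $W'\succeq0$ such that $\rank(W'-I)\le k+2r$ and $\tr f(W')\le v$ always hold, and for every vector $a$ and every $\eps\in(0,1]$,
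\[
\Pr\bigl(|a^TW'a-a^TWa|>\eps\,a^TWa\bigr)\le4e^{-\eps^2r/288}.
\]
\end{theorem}

\begin{proof}
We change the step in Lemma~\ref{lem:two}. While $t=t(N)>r$, take the largest possible even number $2h$ of eigenvectors from the fuller of the two intervals. Since $t\ge3$, we have $h\ge t/6$. In Lemma~\ref{lem:step} use
\[
H=\begin{pmatrix}0&O\\O^T&0\end{pmatrix},
\]
where $O$ is a uniformly random $h\times h$ orthogonal matrix. Then $H$ has eigenvalues $\pm1$, each $h$ times, so $t$ falls to at most $5t/6$. The trace is preserved because $Y^TY$ is diagonal and $H$ has zero diagonal. Along every run, $\sum1/h\le36/r$.

Let $\xi_j$ be the value of $a^TNa$ after $j$ steps, and split $Y^Ta$ into halves $y_1,y_2$. The next increment is $2\sigma y_1^TOy_2$, and $2|y_1||y_2|\le a^TYY^Ta\le\xi_j$. A coordinate $\theta$ of a uniform unit vector in $\R^h$ satisfies $\mathbb Ee^{x\theta}\le e^{x^2/(2h)}$. So, given the past, the increment is centred and subgaussian with variance proxy $\xi_j^2/h$.

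Stop the sequence $\xi_j$ when $|\xi_j-\xi_0|$ first exceeds $\eps\xi_0$. Before that time $\xi_j\le2\xi_0$, so the variance proxies sum to at most $144\xi_0^2/r$. By the exponential martingale inequality, the probability of stopping is at most $2e^{-\eps^2r/288}$. (If $\xi_0=0$, all increments vanish.) The same argument applies to $a^T(I-N)a$.

Use this rounding in Lemma~\ref{lem:major} and in the proof of Theorem~\ref{thm:main}. The arguments for rank and loss are unchanged. The error bound uses the first estimate for $P$ and the second for $Q$, and a union bound completes the proof.
\end{proof}

\section{Optimality of the Additive Term}

In this section we show that no rounding of \eqref{eq:relax} improves the additive term by more than a constant factor, even if the loss is ignored.

\begin{theorem}\label{thm:gap}
For all $m\ge1$ and $\eps\le1/4$, there is an instance with at most $m$ distance constraints for which $2I$ is feasible and \eqref{eq:relax} is feasible with $k=1$, but every $\eps$-feasible $W$ has $\rank(W-I)=\Omega(\rho(m,\eps))$.
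\end{theorem}

We construct the instance with a free scale $s$, which will be needed in Section~\ref{sec:logdet}.

\begin{lemma}\label{lem:gadget}
Let $g,w\ge1$ be integers and let $0<s\le1$. Suppose that $\eta=2\eps/s$ satisfies $\eta\le1/2$ and $g\eta^2\le1$. There is an instance in $\R^{gw}$ with at most $g^230^w$ distance constraints such that $(1+s)I$ is feasible and every $\eps$-feasible $W$ has $\rank(W-I)\ge gw/25$.
\end{lemma}

\begin{proof}
Divide the $T=gw$ coordinates into $g$ blocks of size $w$. For each coordinate $j$ and block $B$, choose a $\frac12$-net of at most $5^w$ points in the unit sphere on the coordinates $B\setminus\{j\}$. Take the vectors $e_j$, and the vectors $e_j\pm z$ for $z$ in these nets. For each such vector $a$, impose $a^TWa=(1+s)|a|^2$ as two inequalities. There are at most $2T(1+2g5^w)\le6g^2w5^w\le g^230^w$ constraints.

Let $W$ be $\eps$-feasible and put $M=(W-I)/s$. Each chosen vector satisfies $|a^TMa-|a|^2|\le\eta|a|^2$. Thus $|M_{jj}-1|\le\eta$, and comparing $e_j+z$ with $e_j-z$ gives $|e_j^TMz|\le\eta$. By the net property, the part of row $j$ in $B\setminus\{j\}$ has norm at most $2\eta$. Hence
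\[
\tr M\ge T/2,\qquad \|M\|_F^2\le T\bigl((1+\eta)^2+4g\eta^2\bigr)\le25T/4,
\]
and $\rank M\ge(\tr M)^2/\|M\|_F^2\ge T/25$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
For $m<30$, the single constraint $e_1^TWe_1\ge2$ suffices. Otherwise apply Lemma~\ref{lem:gadget} with
\[
s=1,\qquad g=\bigl\lfloor\min\{1/(4\eps^2),\sqrt{m/30}\}\bigr\rfloor,\qquad w=\lfloor\log_{30}(m/g^2)\rfloor.
\]
Since $m/g^2\ge\max\{30,\eps^4m\}$, we have $w\ge1$ and $w=\Omega(\log(2+\eps^4m))$. Therefore $gw=\Omega(\rho(m,\eps))$. In either case $P=I$, $Q=0$, $p=(\tr P)$ is feasible for \eqref{eq:relax} with $k_+=1$ and $k_-=0$.
\end{proof}

\section{Special Cases}

We now ask how small the basis can be if we only want to meet the constraints. The hinge loss answers this for each instance. The LogDet divergence gives a worst-case answer in terms of the objective of \cite{jkdd}.

\subsection{The Hinge Loss}

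The loss $f(x)=\max\{0,1-x\}$ gives $\tr f(W)=\tr(I-W)_+$, and it belongs to the class kernelized in \cite[Section 4]{jkdd}.

\begin{corollary}\label{cor:hinge}
Every $W\succeq0$ satisfies $\rank(W-I)\ge\tr(I-W)_+$. Conversely, from any feasible $W$ one can compute in polynomial time an $\eps$-feasible $W'$ with
\[
\rank(W'-I)\le\tr(I-W)_++O(\rho(m,\eps)).
\]
For $\eps\le1/4$, the order of the additive term is optimal.
\end{corollary}

\begin{proof}
The first claim holds because the eigenvalues of $(I-W)_+$ are at most $1$. For the second, let $P=(W-I)_+$ and $Q=(I-W)_+$. Apply Lemma~\ref{lem:two} to $Q$ and, if $P\ne0$, to $P/\tr P$, scaling back afterwards. The results have ranks at most $\tr Q+r$ and $1+r$. The matrix $I+P'-Q'$ is $\eps$-feasible as in Theorem~\ref{thm:main}. Optimality follows from Theorem~\ref{thm:gap} with $W=2I$.
\end{proof}

Minimizing the hinge loss over feasible $W$ therefore gives both a lower bound on the size of every exactly feasible basis and an $\eps$-feasible basis within $O(\rho)$ of that bound. The usual surrogate for rank, the trace norm of $W-I$, gives no such lower bound, since it is unbounded on rank-one stretches.

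\subsection{The LogDet Divergence}\label{sec:logdet}

Let $f(x)=x-1-\log x$. Consider all instances, in any dimension, that have at most $m$ distance constraints and a feasible $W$ with $\tr f(W)\le D$. Let $R(D,m,\eps)$ be the least integer such that each of them has an $\eps$-feasible $W'$ with $\rank(W'-I)\le R(D,m,\eps)$. The loss of $W'$ is not restricted here.

\begin{theorem}\label{thm:logdet}
For $D\ge1$, $m\ge1$ and $\eps\le1/16$,
\[
R(D,m,\eps)=\Theta\left(\min\left\{m,\ \sqrt{Dm},\ \frac{D+\sqrt{D\log(2+\eps^2m)}}{\eps},\ \frac D{\eps^2}\right\}\right).
\]
\end{theorem}

\begin{proof}
We use the elementary bounds $x^2/4\le f(1+x)\le x^2/2\le f(1-x)$ for $0\le x\le1$, and $f(1-x)\le x^2$ for $0\le x\le\frac12$. Put $\mu=\log(2+\eps^2m)$ and $G=\sqrt{D\mu}/\eps$.

\emph{Upper bounds.} Let $W$ be feasible with loss at most $D$. By Lemma~\ref{lem:span} we may assume $\rank(W-I)\le m$, which is the first bound. The Cauchy--Schwarz inequality then gives $\tr(I-W)_+\le\sqrt{2Dm}$, and Corollary~\ref{cor:hinge} gives the second.

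For $0<s\le1$, at most $4D/s^2$ eigenvalues of $W$ lie outside $[1-s,1+s]$. Taking $s=\eps/2$ and replacing the other eigenvalues by $1$ gives the fourth bound.

For the third bound we may assume $G<D/\eps^2$, since otherwise it follows from the fourth. Put
\[
s=\min\{\tfrac12,\sqrt{D/G}\}\ge\eps,\qquad\eps'=\eps/(4s).
\]
Let $F$ be the span of the eigenvectors with eigenvalue in $[1-s,1+s]$. We leave $W$ unchanged on $F^\perp$, which has dimension at most $4D/s^2=O(D+G)$. On $F$ write $W=I+P-Q-Q_0$, where $P$ is the positive part of $W-I$, and $Q$ and $Q_0$ carry the positive eigenvalues of $I-W$ that are greater than $\eps/4$ and at most $\eps/4$, respectively. Then $\tr Q\le8D/\eps$.

Discard $Q_0$, and round $P$ and $Q$ within $F$ as in Corollary~\ref{cor:hinge}, with tolerance $\eps'$. The result $W'$ is positive semidefinite. The matrices $P,Q,Q_0$ have orthogonal ranges, and $\|P\|,\|Q\|\le s$. So for a constraint vector $a$ with projection $a_F$ onto $F$, the error is at most
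\[
\eps'a^TPa+\eps'a^TQa+a^TQ_0a\le\tfrac\eps4|a_F|^2\le\tfrac\eps2a^TWa.
\]
The rank of $W'-I$ is $O(D/\eps+G+\rho(m,\eps'))$. If $s=\frac12$, then $\eps'^4\le\eps^2$. Otherwise $\eps'^4\le\eps^4G^2/D^2\le\eps^2\mu$. In both cases $\log(2+\eps'^4m)\le2\mu$, so $\rho(m,\eps')\le32s^2\mu/\eps^2\le32G$. This proves the third bound.

\emph{Lower bound from shrinking.} Let $s$ be the point of $[2\eps,\frac12]$ nearest to $\sqrt{D/m}$, and let $T=\min\{m,\lfloor D/s^2\rfloor\}$. In $\R^T$, impose $e_j^TWe_j\le1-s$ for all $j$. The matrix $(1-s)I$ is feasible and has loss at most $Ts^2\le D$. An $\eps$-feasible $W$ has diagonal entries at most $1-s/2$, so
\[
\rank(W-I)\ge\tr(I-W)\ge Ts/2.
\]
The right side is at least $m/4$, $\sqrt{Dm}/2$ or $D/(8\eps)$, according as $s$ is $\frac12$, $\sqrt{D/m}$ or $2\eps$. If $\log_{30}(\eps^2m)<D$, then $G=O(D/\eps)$ and the proof is complete.

\emph{Lower bound from stretching.} Suppose now that $\log_{30}(\eps^2m)\ge D$. Then $G\ge D/\eps$, so it suffices to prove $R=\Omega(\min\{G,D/\eps^2\})$. Put
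\[
w=\left\lfloor\min\left\{\log_{30}(\eps^2m),\frac D{8\eps^2}\right\}\right\rfloor,\qquad
g=\left\lfloor\frac1\eps\sqrt{\frac D{8w}}\right\rfloor,\qquad s=4\eps\sqrt g.
\]
Then $w\ge D/2$, $1\le g\le1/\eps$, $s\le1$ and $2\eps/s=1/(2\sqrt g)$, so Lemma~\ref{lem:gadget} applies. Its instance has at most $g^230^w\le m$ constraints, and $(1+s)I$ has loss at most $gws^2/2=8g^2w\eps^2\le D$. Hence
\[
R\ge gw/25=\Omega(\sqrt{Dw}/\eps)=\Omega(\min\{G,D/\eps^2\}).\qedhere
\]
\end{proof}

In particular, $R=\Theta(D/\eps)$ whenever $D\le\eps^2m\le e^{D}$. In this range, a basis chosen from the eigenvectors of the LogDet optimum can need $\Omega(D/\eps^2)$ vectors. To see this, impose $e_j^TWe_j\le1-s_j$ for $\lfloor D/(9\eps^2)\rfloor$ distinct values $s_j\in[2\eps,3\eps]$. By Hadamard's inequality the optimum is $\mathrm{diag}(1-s_j)$. Its loss is at most $D$, and none of its eigenvectors can be omitted.

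\section{Conclusions}

We have shown that the basis of an identity plus low-rank metric can be optimized together with the metric. The price is a tolerance $\eps$ in the constraints and $O(\rho(m,\eps))$ additional vectors, for every convex spectral loss minimized at the identity and in any kernel space. The same rounding identifies the hinge loss as the convex measure of basis size, and it determines the basis size needed at a given LogDet divergence.

Our results are theoretical, and we have not optimized the constants. The optimality statement of Theorem~\ref{thm:gap} concerns the relaxation and is not a computational lower bound. The relaxation has $n\times n$ matrix variables, so the savings are in storing and evaluating the metric. It would be useful to obtain the same guarantee with an algorithm that stores only low-rank matrices during training.

\end{document}
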